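\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\title{Unique Nash equilibria under every time change:\\ exact criteria for a class of Volterra games}
\author{Claude}
\date{Autonomous unpublished manuscript}

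\begin{document}
\maketitle

\begin{abstract}
\noindent We study games in which each player steers one real state through a Volterra equation with additive noise, acts in the business time of a random clock and pays a quadratic cost. The players have a common kernel, which is positive, square integrable and continuous away from the origin. Each profit rate is concave in the player's own state. The Jacobian of the marginal profits is bounded, connects all players and is invertible somewhere. We determine when the game has exactly one open-loop Nash equilibrium for all bounded time-change rates, information flows, noises, payoff dates and compact action intervals. For an exponential kernel this holds if and only if the marginal losses are accretive in a weighted $\ell^p$ norm for some $p\in[1,\infty]$, and every $p$ is needed. For every other kernel it holds if and only if they are accretive with $p=2$, which is Rosen's monotonicity condition. This remains true when all players share their information. For two players with an exponential kernel and shared information, the exact criterion is a determinant condition.
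\end{abstract}

\section{Introduction}
We consider a game with memory among $N\geq2$ players. Player $i$ chooses a control $u_i$, on the basis of an individual information flow, in order to maximize the performance functional
\begin{equation}\label{J}
J_i(u):=\E\left[\int_{[0,T]}F_i(\theta(t),X(t))\,m(dt)-\frac12\int_0^Tu_i(s)^2\,d\Lambda_i(s)\right].
\end{equation}
Here $F_i$ is a profit rate, $\theta$ is an exogenous regime, and the finite measure $m$ weighs the payoff dates. The state $X=(X_1,\dots,X_N)$ has the Volterra dynamics
\begin{equation}\label{X}
X_i(t)=\zeta_i(t)+\int_0^t\kappa(t-s)u_i(s)\,d\Lambda_i(s),\qquad \Lambda_i(t)=\int_0^t\lambda_i(s)\,ds .
\end{equation}
The time change $\Lambda_i$ is the clock of player $i$. The uncontrolled part $\zeta$ is any square integrable process, for instance a Volterra integral of a time-changed L\'evy noise.

Time-changed Volterra games were introduced by Di Nunno and Giordano \cite{DG}, building on \cite{DS,DG1}. Their sufficient maximum principle allows general time-change rates and arbitrary information flows. The existence of an equilibrium is assumed there, and uniqueness is not discussed. Our model is narrower than theirs: each player has one real state, the noise is additive and there is no recursive utility. In this model we answer the following question.
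\begin{quote}
For which profit rates is there one and only one Nash equilibrium, whatever the clocks, the information, the noise and the payoff dates?
\end{quote}

Two sufficient conditions for uniqueness are classical. Both concern the Jacobians of the marginal losses $G=(-\partial_{x_i}F_i)_i$. One is the weighted monotonicity of Rosen \cite{Rosen}. It extends to Bayesian games \cite{Ui}, and conditions of this kind underlie the continuation method for forward-backward equations \cite{HP,PW}. The other is diagonal dominance \cite{GM}. These conditions say that $G$ is accretive in a weighted $\ell^p$ norm, with $p=2$ in the first case and $p\in\{1,\infty\}$ in the second; see \cite{DJPB}. We call such a game $p$-monotone. For Volterra games, existence and uniqueness have mostly been studied in linear-quadratic models, see e.g.\ \cite{ANV,FMP}.

Under the assumptions of Section 2, we prove that the conditions in the following table are necessary and sufficient.
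\begin{center}
\begin{tabular}{l|c|c}
 & common information & arbitrary information\\ \hline
$\kappa$ not exponential & $2$-monotone & $2$-monotone\\
$\kappa$ exponential & condition \eqref{det}, for $N=2$ & $p$-monotone for some $p$
\end{tabular}
\end{center}
The case of an exponential kernel, common information and $N\geq3$ is not settled here.

The first row is a converse to Rosen's theorem. It holds for each fixed non-exponential kernel, however close to an exponential. In particular, diagonal dominance guarantees uniqueness for the kernel $\kappa(t)=t^{H-1/2}$ when $H=1/2$, and for no other $H\in(0,1)$. The reason is that memory turns uncertainty about \emph{when} a player will act into a random rescaling of that player's earlier actions.

The last entry describes all the games that remain well posed without memory. No norm appears in the question, yet the answer consists of the two classical conditions and the $\ell^p$ scale between them. The exponent arises from scale invariance, through a positivity theorem for polynomials.

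The closest earlier results known to us concern linear problems. Rosen's condition for a single matrix has dual characterizations in \cite{BBP,Kra}. Uniqueness under all information structures is characterized in \cite{MU} for static linear games with a continuum of players. In robust control, scaled small-gain conditions are necessary for stability under time-varying perturbations \cite{KP,Shamma}, for a norm fixed in advance. Like several of these works, we start from a separation argument.

Section 2 sets up the framework. Section 3 contains the two main theorems, and Section 4 gives examples. Section 5 treats two players with common information and shows that learning the clocks in advance can change the number of equilibria.

\section{Time change and the framework}
We fix $T>0$ and a kernel $\kappa\in L^2(0,T)$ that is continuous and strictly positive on $(0,T]$. We call $\kappa$ \emph{exponential} if $\kappa(t)=ce^{-\beta t}$ with $c>0$ and $\beta\in\R$. This includes the constant kernels.

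Let $\Theta$ be a measurable space of regimes, possibly a single point. A \emph{game} is a family of measurable functions $F_i:\Theta\times\R^N\to\R$, with $F_i$ differentiable in $x_i$. We put
\[
G_i:=-\partial_{x_i}F_i,\qquad \calD:=\{D_xG(\theta,x):\ \theta\in\Theta,\ x\in\R^N\}.
\]
The first assumption below is always in force. The other two are used only where stated.
\begin{itemize}
\item[(H1)] $F_i$ is concave in $x_i$ and $|F_i(\theta,x)|\leq C(1+|x|^2)$. The map $G$ is $C^1$ in $x$, and both $G(\cdot,0)$ and $\calD$ are bounded.
\item[(H2)] The directed graph with an edge $i\to j$ whenever $i\neq j$ and $A_{ij}\neq0$ for some $A\in\calD$ is strongly connected.
\item[(H3)] At least one matrix in $\calD$ is invertible.
\end{itemize}

\begin{defin}\label{env}
An \emph{environment} consists of a complete probability space $(\Omega,\mathcal F,P)$, a finite measure $m$ on $[0,T]$, a measurable $\Theta$-valued process $\theta$, a process $\zeta\in L^2(P\otimes m;\R^N)$ and, for each player $i$,
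\begin{itemize}
\item a complete right-continuous filtration $\E^{(i)}=\{\calE^{(i)}_t,\ t\in[0,T]\}$,
\item a bounded $\E^{(i)}$-predictable rate $\lambda_i\geq0$,
\item a non-empty compact interval $U_i$ of actions.
\end{itemize}
It is \emph{finite} if $\Omega$ and the support of $m$ are finite. It has \emph{common information} if all the $\E^{(i)}$ coincide. It has \emph{private clocks} if each $\E^{(i)}$ is the complete right-continuous filtration generated by $\Lambda_i$.
\end{defin}

Let $\calH_i$ be the Hilbert space of $\E^{(i)}$-predictable processes in $L^2(d\Lambda_i\,dP)$. The admissible controls of player $i$ are the $U_i$-valued elements of $\calH_i$. In particular, controls that agree $d\Lambda_i\,dP$-a.e.\ are identified.

\begin{defin}
An admissible $u=(u_1,\dots,u_N)$ is a \emph{Nash equilibrium} of \eqref{J}--\eqref{X} if $J_i(v,u_{-i})\leq J_i(u)$ for every $i$ and every admissible control $v$ of player $i$.
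\end{defin}

Define the bounded operator $K_i:\calH_i\to L^2(P\otimes m)$ by
\[
K_iv(t):=\int_0^t\kappa(t-s)v(s)\,d\Lambda_i(s).
\]
By Fubini's theorem its adjoint is a predictable version of
\[
K_i^*y(s)=\E\Big[\int_{(s,T]}\kappa(t-s)y(t)\,m(dt)\,\Big|\,\calE^{(i)}_s\Big].
\]
We write $\Pi_i$ for the projection of $\R$ onto $U_i$. The maximum principle takes the following form.

\begin{lema}\label{MP}
An admissible $u$ is a Nash equilibrium if and only if
\begin{equation}\label{eq}
u_i=\Pi_i\big(-K_i^*G_i(\theta,X)\big),\qquad X_i=\zeta_i+K_iu_i,\qquad i=1,\dots,N.
\end{equation}
\end{lema}
\begin{proof}
By (H1), $J_i(\cdot,u_{-i})$ is concave and differentiable on $\calH_i$, with gradient $-K_i^*G_i(\theta,X)-u_i$ at $u_i$. Equation \eqref{eq} is the variational inequality for a maximum over the closed convex set of admissible controls.
\end{proof}

For $p\in[1,\infty]$ and $w\in(0,\infty)^N$, let $|x|_{p,w}$ be the $\ell^p$ norm of $(w_ix_i)_i$.

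\begin{defin}\label{pmon}
The game is \emph{$p$-monotone} if there is $w\in(0,\infty)^N$ such that
\begin{equation}\label{accr}
|x+hAx|_{p,w}\geq|x|_{p,w}\qquad\text{for all }A\in\calD,\ x\in\R^N,\ h>0.
\end{equation}
\end{defin}

This is accretivity in the sense of Kato \cite{Kato}. For $p<\infty$ it is equivalent to
\begin{equation}\label{accr2}
\sum_iw_i^p\sgn(x_i)|x_i|^{p-1}(Ax)_i\geq0\qquad\text{for all }A\in\calD,\ x\in\R^N,
\end{equation}
where terms with $x_i=0$ are zero. For $p=2$ this is the non-strict form of Rosen's condition. For $p=\infty$ and $p=1$, condition \eqref{accr} says that the matrices $(w_iA_{ij}/w_j)$ are weakly diagonally dominant by rows and by columns, respectively.

\section{Uniqueness criteria for time-changed Volterra games}

\begin{teo}\label{memory}
Assume (H1)--(H3), and let $\kappa$ be non-exponential. The following are equivalent.
\begin{enumerate}
\item[(i)] There is exactly one Nash equilibrium in every environment.
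\item[(ii)] There is at most one in every finite environment with common information.
\item[(iii)] The game is $2$-monotone.
\end{enumerate}
\end{teo}

\begin{teo}\label{markov}
Assume (H1) and (H2), and let $\kappa$ be exponential. The following are equivalent.
\begin{enumerate}
\item[(i)] There is exactly one Nash equilibrium in every environment.
\item[(ii)] There is at most one in every finite environment with private clocks and $m=\delta_T$.
\item[(iii)] The game is $p$-monotone for some $p\in[1,\infty]$.
\end{enumerate}
\end{teo}

In both theorems (i) trivially implies (ii). We prove that (iii) implies (i) in Section 3.1, and that (ii) implies (iii) in Sections 3.2--3.4.

\subsection{A sufficient condition}
Fix one player and drop the index. For $h>0$, consider the self-adjoint operator
\[
R_h:=(h+KK^*)^{-1}KK^*
\]
on $L^2(P\otimes m)$. Without memory it is a contraction in every $L^p$. The proof uses the test functions familiar from the theory of Dirichlet forms.

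\begin{lema}\label{Lp}
Let $\kappa\equiv1$, and let $L>0$ bound both $\Lambda(T)$ and $m([0,T])$. For bounded $y$ we have $\|R_hy\|_p\leq r_h\|y\|_p$ in $L^p(P\otimes m)$, where
\[
r_h=1-e^{-L^2/h}\quad\text{if }p\in\{1,\infty\},\qquad
r_h=\Big(1+\frac{4(p-1)h}{p^2L^2}\Big)^{-1}\quad\text{if }1<p<\infty .
\]
\end{lema}
\begin{proof}
Put $x=R_hy$ and $q=K^*(y-x)/h$. Then $x=Kq$, and we use the version $x(t)=\int_0^tq\,d\Lambda$, $t\in[0,T]$. Let $\psi$ be Lipschitz, piecewise $C^1$ and non-decreasing, with $\psi(0)=0$. The process $\psi'(x)q$ is predictable and $K(\psi'(x)q)=\psi(x)$. Therefore
\begin{equation}\label{test}
h\,\E\int_0^T\psi'(x)q^2\,d\Lambda=\E\int\psi(x)(y-x)\,dm .
\end{equation}
If the right-hand side is non-positive, then $\psi'(x)q=0$ and so $\psi(x)\equiv0$. The choice $\psi(a)=\min(a,0)$ shows that $R_h$ preserves positivity.

Now let $y=1$. The choice $\psi(a)=(a-1)^+$ gives $x\leq1$. Hence $q\geq0$ and $x$ is non-decreasing. The formula for $K^*$ then gives $q(s)\leq L(1-x(s))/h$, so that $1-x\geq e^{-L^2/h}$. Thus $R_h1\leq1-e^{-L^2/h}$. Together with positivity this proves the case $p=\infty$. The case $p=1$ follows by self-adjointness.

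For $1<p<\infty$, take $\psi_n'(a)=\min\{n,(p-1)|a|^{p-2}\}$. By the Cauchy--Schwarz inequality,
\[
\Big(\int_0^{|x(t)|}\sqrt{\psi_n'(a)}\,da\Big)^2\leq L\int_0^T\psi_n'(x)q^2\,d\Lambda .
\]
We integrate against $P\otimes m$, apply \eqref{test} and let $n\to\infty$. Since $x$ is bounded, H\"older's inequality gives
\[
\frac{4(p-1)h}{p^2L^2}\|x\|_p^p\leq\|x\|_p^{p-1}\|y\|_p-\|x\|_p^p .\qedhere
\]
\end{proof}

\begin{prop}\label{suff}
Assume (H1). Suppose that the game is $2$-monotone, or that $\kappa$ is exponential and the game is $p$-monotone for some $p\in[1,\infty]$. Then there is exactly one Nash equilibrium in every environment.
\end{prop}
\begin{proof}
We first choose a norm $\|\cdot\|$ on scalar processes. If $p=2$, we take the norm of $L^2(P\otimes m)$, in which $R_h$ has norm at most $\|K\|^2/(h+\|K\|^2)$.

Otherwise $\kappa(t)=ce^{-\beta t}$. Multiplication by $e^{\beta t}$ conjugates $KK^*$ to the corresponding operator with kernel $1$, rate $c^2e^{2\beta s}\lambda(s)$ and measure $\tilde m(dt)=e^{-2\beta t}m(dt)$. We take $\|y\|:=\|e^{\beta t}y\|_{L^p(P\otimes\tilde m)}$ and apply Lemma \ref{Lp}.

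In both cases $\|R_hy\|\leq r_h\|y\|$ with $r_h<1$, and $r_h=(1+c'h)^{-1}$ with $c'>0$ if $1<p<\infty$. One such $r_h$ serves for all players and all predictable rates between $0$ and $\lambda_i$.

For $y\in L^2(P\otimes m)$, let $v$ be the admissible control of player $i$ that minimizes
\[
h\|v\|_{\calH_i}^2+\|K_iv-y\|^2_{L^2(P\otimes m)},
\]
and put $S_iy:=K_iv$. The minimizer is characterized by
\begin{equation}\label{prox}
v=\Pi_i\big(K_i^*(y-K_iv)/h\big).
\end{equation}
Let $y-y'$ be bounded, with minimizers $v,v'$, and put $x=S_iy-S_iy'$. Since $\Pi_i$ is non-decreasing and $1$-Lipschitz,
\[
v-v'=\vartheta K_i^*(y-y'-x)/h
\]
for a predictable process $\vartheta$ with values in $[0,1]$. This means that $x=R_h(y-y')$, with $R_h$ formed from the rate $\vartheta\lambda_i$. Hence $\|S_iy-S_iy'\|\leq r_h\|y-y'\|$.

By \eqref{accr}, $(I+hA)^{-1}$ has operator norm at most $1$ for $|\cdot|_{p,w}$. The identity
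\[
I-hA=(I+hA)^{-1}(I-h^2A^2)
\]
shows that $I-hA$ has norm at most $1+Ch^2$, uniformly in $A\in\calD$. If $p\in\{1,\infty\}$, diagonal dominance shows that its norm is at most $1$ as soon as $hA_{ii}\leq1$ for all $i$.

The processes $K_iv$, with $v$ admissible, have a common bound. On the set of $\R^N$-valued processes whose components obey this bound, define
\[
\Phi(x):=\big(S_i(x_i-hG_i(\theta,\zeta+x))\big)_{i=1}^N .
\]
This set is complete for the norm $\big|(\|x_i\|)_i\big|_{p,w}=\big\||x|_{p,w}\big\|$. In that norm the Lipschitz constant of $\Phi$ is at most $(1+Ch^2)/(1+c'h)$ if $1<p<\infty$, and at most $r_h$ otherwise, for small $h$. So $\Phi$ is a strict contraction for small $h$.

By \eqref{prox}, the fixed points of $\Phi$ are exactly the processes $(K_iu_i)_i$ with $u$ solving \eqref{eq}. Since \eqref{eq} determines $u$ from $X$, there is exactly one equilibrium.
\end{proof}

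\subsection{Clocks with two equilibria}
To construct two equilibria, we prescribe their difference and fit the clocks to it.

\begin{defin}\label{pattern}
A \emph{pattern} consists of a finite probability space with no null points, a finitely supported measure $m$ on $(0,T]$, random matrices $A(t)\in\calD$ for $t\in\operatorname{supp}m$, and a finite list of \emph{moves} for each player. The lists are not all empty. A move is a triple $(s,E,b)$, with $0\leq s<\min\operatorname{supp}m$, a non-empty event $E$ and $b\in\R\setminus\{0\}$. With
\[
x_i(t):=\sum_{\text{moves of }i}\kappa(t-s)\,b\,\one_E ,
\]
we require that every move of player $i$ satisfies
\begin{equation}\label{sign}
-b\,\E\Big[\one_E\int\kappa(t-s)\,\big(A(t)x(t)\big)_i\,m(dt)\Big]>0 .
\end{equation}
\end{defin}

Number the moves $(s_k,E_k,b_k)$ of a given player so that $s_k$ is non-decreasing. For $\varepsilon>0$, the \emph{window} of the $k$-th move is $I_k:=(s_k+k\varepsilon,\,s_k+(k+1)\varepsilon)$. These windows are disjoint and in increasing order.

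\begin{lema}\label{realize}
Given a pattern and a sufficiently small $\varepsilon>0$, there are $\theta$, $\zeta$, intervals $U_i$ and bounded rates
\[
\lambda_i(s)=\sum_k\ell_k(s)\one_{I_k}(s)\one_{E_k},\qquad \ell_k>0\text{ deterministic},
\]
with the following property. The game has two distinct Nash equilibria whenever, for every player $i$, each $E_k$ is an atom of $\calE^{(i)}_s$ for $s\in I_k$.
\end{lema}
\begin{proof}
Only the dates $t\in\operatorname{supp}m$ matter. Choose random variables $\theta(t),z(t)$ with $A(t)=D_xG(\theta(t),z(t))$, and put
\[
x_i^\varepsilon(t):=\sum_k\frac{b_k\one_{E_k}}{\varepsilon}\int_{I_k}\kappa(t-s)\,ds,\qquad
y^\varepsilon:=-\frac{G(\theta,z+\varepsilon x^\varepsilon)-G(\theta,z)}{\varepsilon}.
\]
As $\varepsilon\to0$, we have $x^\varepsilon\to x$ and $y^\varepsilon\to-Ax$. By \eqref{sign}, for small $\varepsilon$ the function
\[
q_k(s):=\E\Big[\int\kappa(t-s)y_i^\varepsilon(t)\,m(dt)\,\Big|\,E_k\Big],\qquad s\in I_k,
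\]
has the sign of $b_k$ and is bounded away from zero. Set $\ell_k:=b_k/(\varepsilon q_k)$. On $E_k\times I_k$ define
\[
u_i(s):=-\E\Big[\int\kappa(t-s)G_i(\theta(t),z(t))\,m(dt)\,\Big|\,E_k\Big],\qquad u_i'(s):=u_i(s)+\varepsilon q_k(s).
\]
Take $U_i$ large enough to contain all these values, and put $\zeta_i:=z_i-K_iu_i$.

The state under $u$ is $z$. Since $K_i(u_i'-u_i)=\varepsilon x_i^\varepsilon$, the state under $u'$ is $z+\varepsilon x^\varepsilon$. Because $E_k$ is an atom, both profiles satisfy \eqref{eq}. They are distinct because $q_k\neq0$.
\end{proof}

We shall use Ville's alternative. For a matrix $M$, exactly one of the following holds: $Mc>0$ for some $c>0$, or $d^\top M\leq0$ for some $d\geq0$, $d\neq0$. Inequalities between vectors are componentwise. The alternative holds over every ordered field, since it follows from Fourier--Motzkin elimination.

\begin{lema}\label{witness}
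Assume (H1) and (H2). Let $\mathcal P=\{2\}$ or $\mathcal P=[1,\infty]$, and suppose that the game is $p$-monotone for no $p\in\mathcal P$. Then there are $\eta>0$, $\gamma>1$ and finitely many pairs $(x^a,A^a)\in(\R^N\setminus\{0\})\times\calD$ with the following properties. Every non-zero $|x_i^a|$ is an integer power of $\gamma$. For every finite $p\in\mathcal P$ there are $c_a>0$ with
\begin{equation}\label{mix}
\sum_ac_a\sgn(x_i^a)|x_i^a|^{p-1}\big((A^a+\eta I)x^a\big)_i<0,\qquad i=1,\dots,N.
\end{equation}
\end{lema}
\begin{proof}
By Ville's alternative it suffices to arrange that, for each finite $p\in\mathcal P$ and each $d\geq0$, $d\neq0$, one of the pairs satisfies
\begin{equation}\label{fail}
\sum_id_i\sgn(x_i)|x_i|^{p-1}\big((A+\eta I)x\big)_i<0 .
\end{equation}

For each edge $i\to j$, choose $A\in\calD$ with $A_{ij}\neq0$. Take $x_j=1$, $x_i=-c\sgn(A_{ij})$ and the other coordinates zero, where $c<1$ is a power of $2$ with $(A_{ii}+1)c\leq|A_{ij}|/2$. For $\eta\leq1$, the sum in \eqref{fail} is at most
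\[
-\tfrac12d_ic^{p-1}|A_{ij}|+Cd_j .
\]
Suppose that none of these pairs satisfies \eqref{fail}. Then $d_i\leq D^pd_j$ along every edge, with $D\geq1$ independent of $p$ and $\eta$. Normalize $\max_id_i=1$. By (H2), the vector $w:=(d_i^{1/p})_i$ belongs to $[D^{-N},1]^N$.

The set of $(1/p,w)$ with $p\in\mathcal P$ and $w\in[D^{-N},1]^N$ is compact. The norm $|x|_{p,w}$ is jointly continuous in $(1/p,w,x)$, also at $1/p=0$. Since \eqref{accr} fails at every point of this set, there are finitely many triples $(x,A,h)$ such that at each point one of them satisfies
\[
|x+hAx|_{p,w}<|x|_{p,w}.
\]
By compactness, this property survives when the vectors $x$ are slightly moved and $A$ is replaced by $A+\eta I$ with $\eta$ small. We may thus assume that all non-zero $|x_i|$ are powers of $\gamma=2^{1/n}$, with $n$ large. For finite $p$, the subgradient inequality for the convex function $|\cdot|_{p,w}^p$ now gives \eqref{fail} with $d_i=w_i^p$. These pairs and those attached to the edges form the required family.
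\end{proof}

\subsection{The case of a non-exponential kernel}
In the pattern below all players first make two moves. A public announcement then tells each of them when to make a third move, which almost cancels the first two. Because of memory, the remainder depends on the announced time, and it can be given either sign. For constant $A$, such random rescalings produce the Hadamard products that appear in \cite{Kra}.

\begin{proof}[Proof of Theorem \ref{memory}]
It remains to show that (ii) fails when the game is not $2$-monotone. Let $B\in\calD$ be invertible.

\emph{Step 1: the times.} There is $t_1\in(0,T)$ such that
\[
\varrho(s):=\frac{\kappa(t_1-s)}{\kappa(T-s)},\qquad s\in[0,t_1),
\]
is not constant. Otherwise, for every $l$, the increment $\log\kappa(v+l)-\log\kappa(v)$ would not depend on $v$. The continuous function $\log\kappa$ would then be affine.

Choose $s_0<s_1<s_2<t_1$ such that $\rho_1$ lies strictly between $\rho_0$ and $\rho_2$, where $\rho_j:=\varrho(s_j)$. Let $\mathcal I$ be the open interval with endpoints $\rho_1$ and $\rho_2$. Every point of $\mathcal I$ is a value of $\varrho$ on $(s_1,s_2)$. Fix $\rho\in\mathcal I$ and define $b_0,b_1$ by
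\begin{equation}\label{b01}
b_0+b_1=1,\qquad b_0\rho_0+b_1\rho_1=\rho .
\end{equation}
Both are non-zero, because $\rho\notin\{\rho_0,\rho_1\}$.

\emph{Step 2: the moves.} Apply Lemma \ref{witness} with $\mathcal P=\{2\}$, and label the pairs $a=1,\dots,r$. Multiply all the $x^a$ by one small positive number. We obtain vectors $\xi^a$ with $\rho-\xi_i^a\in\mathcal I$ and weights $c_a>0$ such that
\begin{equation}\label{gain}
g_i:=-\sum_{a=1}^rc_a\,\xi_i^a\,(A^a\xi^a)_i>0,\qquad i=1,\dots,N.
\end{equation}
Let $n$ be large. Put $\Omega=\{0,1,\dots,r\}$, with probabilities proportional to $c_a$, where $c_0:=n$. Put $m=\delta_{t_1}+n\delta_T$. In scenario $a$, let $A(t_1)=A^a$ and $A(T)=B$, where $A^0:=B$.

In Step 3 we choose vectors $\xi^0$ and $\bar\xi^0,\dots,\bar\xi^r$ that tend to zero as $n\to\infty$. For large $n$ we then have $\bar\xi^a_i<1$, and there are times $s_i^a\in(s_1,s_2)$ with
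\[
\varrho(s_i^a)=\rho_i^a:=\frac{\rho-\xi_i^a}{1-\bar\xi_i^a}.
\]
Player $i$ is given the moves
\[
\Big(s_j,\ \Omega,\ \frac{b_j}{\kappa(T-s_j)}\Big),\quad j=0,1,\qquad\text{and}\qquad
\Big(s_i^a,\ \{a\},\ -\frac{1-\bar\xi_i^a}{\kappa(T-s_i^a)}\Big),\quad a\in\Omega .
\]
By \eqref{b01}, in scenario $a$ we have $x(t_1)=\xi^a$ and $x(T)=\bar\xi^a$. Write
\begin{equation}\label{Y}
Y^a=-c_aA^a\xi^a,\qquad \bar Y^a=-nc_aB\bar\xi^a .
\end{equation}
The conditions \eqref{sign} become
\begin{equation}\label{two}
b_j\sum_{a\in\Omega}(\rho_jY_i^a+\bar Y_i^a)>0\quad(j=0,1),\qquad \rho_i^aY_i^a+\bar Y_i^a<0\quad(a\in\Omega).
\end{equation}

\emph{Step 3: the signs.} The vectors $Y^1,\dots,Y^r$ are already fixed. Since $B$ is invertible, we may prescribe $Y^0$ and all the $\bar Y^a$, independently of $n$, and solve \eqref{Y} for $\xi^0$ and $\bar\xi^a$. These solutions are $O(1/n)$.

Choose $\iota>0$ with $e_i:=g_i-(r+1)\iota>0$ for all $i$, and set
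\[
\bar Y_i^0:=-\rho Y_i^0-\iota,\qquad \bar Y_i^a:=-(\rho-\xi_i^a)Y_i^a-\iota\quad(a\geq1).
\]
Then $\rho_i^aY_i^a+\bar Y_i^a\to-\iota$ as $n\to\infty$. This gives the second set of inequalities in \eqref{two}.

By \eqref{gain} we have $\sum_a(\rho Y_i^a+\bar Y_i^a)=e_i$. The two remaining quantities in \eqref{two} are therefore
\[
b_j\Big((\rho_j-\rho)\sum_{a\in\Omega}Y_i^a+e_i\Big),\qquad j=0,1 .
\]
By \eqref{b01} their sum is $e_i$. Since $b_0(\rho_0-\rho)\neq0$, we can choose $Y_i^0$ so that the first equals $e_i/2$. Then both are positive, and for large $n$ we have a pattern.

\emph{Step 4: the information.} Fix such an $n$ and choose $\bar s$ with $s_1<\bar s<\min_{i,a}s_i^a$. Give all players the filtration that is trivial before $\bar s$ and reveals the scenario at $\bar s$. For small $\varepsilon$, the first two windows of each player lie before $\bar s$ and the others after it. Lemma \ref{realize} gives two equilibria.
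\end{proof}

\subsection{The case of an exponential kernel}
The weights $c_a$ in \eqref{mix} depend on $p$. To merge them into a single pattern, we take copies of the $x^a$ at many scales. The next lemma supplies the probabilities of these copies. It belongs to the family of local-to-global positivity results in \cite{EMT}. We use the theorem of Poincar\'e and P\'olya \cite[Section 2.24]{HLP}: if a real polynomial $f$ is positive on $[0,\infty)$, then $(1+z)^nf(z)$ has non-negative coefficients for all large $n$.

\begin{lema}\label{polya}
Let $M(z)$ be a matrix of real polynomials. Suppose that for each $z\in(0,1]$ there is a vector $c>0$ with $M(z)c>0$. Then there is a non-zero vector $c(z)$ of polynomials with non-negative coefficients such that, for every $i$ and $l$, the coefficients of $(Mc)_i$ of degree at most $l$ have a non-negative sum.
\end{lema}
\begin{proof}
\emph{Step 1: a solution near zero.} Order the field of real rational functions by their sign just to the right of $0$. The second case of Ville's alternative cannot hold over this field, since evaluation at a small $z>0$ would contradict the hypothesis. After clearing denominators, we obtain a polynomial vector $c^0$ with $c^0>0$ and $Mc^0>0$ on some interval $(0,z_0)$.

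\emph{Step 2: a polynomial solution on $(0,1]$.} The conditions $c>0$, $M(z)c>0$ are convex in $c$ and open in $z$. A partition of unity gives a continuous vector $c^1$ on $[0,1]$ that satisfies them on $(0,1]$ and equals $c^0$ near $0$. Every component of $c^1$ and $Mc^1$ is at least $\alpha z^k$, for some $\alpha>0$ and some integer $k\geq0$.

Approximate the continuous function $(c^1-c^0)/z^k$ uniformly by a polynomial vector $g$. If the approximation is close enough, $c^2:=c^0+z^kg$ satisfies $c^2>0$ and $Mc^2>0$ on $(0,1]$.

\emph{Step 3: the coefficients.} Each component $f$ of $c^2$ or $Mc^2$ factors as
\[
f(z)=z^jf_0(z)\prod_\nu(1-z/r_\nu),
\]
with $r_\nu>1$ and $f_0>0$ on $[0,\infty)$. For large $n$, put $Q_f:=(1+z)^n\prod_\nu(1-z/r_\nu)^{-1}$. Both $Q_f$ and $Q_ff$ have non-negative summable coefficients. Let $Q$ be the product of all the $Q_f$. Every component of $Qc^2$ and $QMc^2$ is then a non-zero power series with non-negative summable coefficients.

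Let $c$ be the truncation of $Qc^2$ at degree $n'$. The difference $Mc-QMc^2$ has no terms of degree at most $n'$. The sum of the absolute values of its coefficients tends to zero as $n'\to\infty$. On the other hand, the partial sums of the coefficients of $(QMc^2)_i$ are non-negative, and they are bounded away from zero from some degree on. Hence $c$ has the required property for large $n'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{markov}]
It remains to show that (ii) fails when the game is $p$-monotone for no $p$. Apply Lemma \ref{witness} with $\mathcal P=[1,\infty]$. After a common rescaling, the non-zero coordinates satisfy $|x_i^a|=\gamma^{-k_{ia}}$ with integers $k_{ia}\geq0$. Put
\[
M_{ia}(z):=-\sgn(x_i^a)\big((A^a+\eta I)x^a\big)_i\,z^{k_{ia}},
\]
with $M_{ia}=0$ if $x_i^a=0$. As $p$ runs through $[1,\infty)$, the number $z=\gamma^{1-p}$ runs through $(0,1]$. So \eqref{mix} is the hypothesis of Lemma \ref{polya}. Let $c_a(z)=\sum_kc_{a,k}z^k$ be the polynomials that it provides.

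Let $\Omega$ consist of the triples $(a,k,\sigma)$ with $c_{a,k}>0$ and $\sigma=\pm1$, with probabilities proportional to $c_{a,k}\gamma^k$. Put $x:=\sigma\gamma^{-k}x^a$ and $A:=A^a$. For each $l$, the quantity
\[
-\E\Big[\sgn(x_i)\big((A+\eta I)x\big)_i\,\one_{\{|x_i|\geq\gamma^{-l}\}}\Big]
\]
is a positive multiple of the sum of the coefficients of $(Mc)_i$ of degree at most $l$. It is therefore non-negative.

Let $v_1<\dots<v_n$ be the positive values of $|x_i|$, and put $v_0=0$. Using the term $\eta I$ and the symmetry in $\sigma$, we obtain
\begin{equation}\label{tails}
\E\big[(Ax)_i\one_{\{x_i\geq v_j\}}\big]<0<\E\big[(Ax)_i\one_{\{x_i\leq-v_j\}}\big],\qquad j=1,\dots,n.
\end{equation}
Take $m=\delta_T$ and $A(T)=A$. Give player $i$ first the $n$ moves on the left below, and then the $n$ moves on the right, each in increasing order of $j$:
\[
\Big(0,\ \{x_i\geq v_j\},\ \frac{v_j-v_{j-1}}{\kappa(T)}\Big),\qquad
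\Big(0,\ \{x_i\leq-v_j\},\ -\frac{v_j-v_{j-1}}{\kappa(T)}\Big).
\]
These moves give $x(T)=x\neq0$. By \eqref{tails} they form a pattern.

With the rates of Lemma \ref{realize}, the information generated by $\Lambda_i$ during the window $I_k$ is $\sigma(E_1,\dots,E_k)$. For each $j<k$, the event $E_k$ is either contained in $E_j$ or disjoint from it. Hence $E_k$ is an atom of that $\sigma$-algebra, and Lemma \ref{realize} gives two equilibria with private clocks.
\end{proof}

\begin{obs}
Without (H2), both theorems hold with (iii) imposed separately on each diagonal block of $\calD$ that corresponds to a strongly connected component. In Theorem \ref{markov} the exponent may depend on the block. For sufficiency, solve \eqref{eq} one component at a time, treating the states already found as part of the regime. For necessity, give no moves to the players outside an offending component. The diagonal blocks of the matrix in (H3) are invertible, because that matrix is block triangular.
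\end{obs}

\begin{obs}\label{nonex}
If $G$ is affine in $x$, the failure of (iii) also yields a game with no equilibrium once the action constraints are removed. Indeed, in the finite environments above with $U_i=\R$, system \eqref{eq} becomes
\[
X_i+K_iK_i^*G_i(\theta,X)=\zeta_i,\qquad i=1,\dots,N.
\]
The left-hand side is an affine map of a finite-dimensional space into itself. It is not injective, so it misses some $\zeta$.
\end{obs}

\begin{obs}
The multiplicity is compatible with a small additional noise. Let $Z$ be an independent square integrable process that the players do not observe, such as a Volterra integral of a time-changed L\'evy noise. The proof of Lemma \ref{realize} works unchanged with $z+\varepsilon Z$ in place of $z$, because $y^\varepsilon$ still converges boundedly to $-Ax$.
\end{obs}

\section{Examples}
A finite set of matrices with non-negative diagonals is the set $\calD$ of a game. It suffices to let the regime be the matrix $A$ itself and to put $F_i(A,x)=\frac12A_{ii}x_i^2-x_i(Ax)_i$.

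\subsection{A coordination game with fractional memory}
Let $N=2$ and
\[
F_i(\theta,x)=-\frac{\theta_i}{2}\Big(x_i-\frac9{10}x_{3-i}\Big)^2,\qquad\theta\in\{(4,1),(1,4)\}.
\]
Each player wishes to follow the other, and the regime decides who has more at stake. Assumptions (H1)--(H3) hold. The Jacobians are strictly diagonally dominant by rows, so the game is $\infty$-monotone.

For $p=2$, condition \eqref{accr2} requires
\[
\frac9{10}\Big(r+\frac1r\Big)\leq2,\qquad r=\frac{w_1}{w_2}\sqrt{\frac{\theta_1}{\theta_2}},
\]
in both regimes. The two values of $r$ differ by a factor $4$, so one of them has $r+1/r\geq5/2$. Thus the game is not $2$-monotone.

Take $\kappa(t)=t^{H-1/2}$. For $H=1/2$ the game has exactly one equilibrium in every environment. For every other $H\in(0,1)$, a single public announcement of the clocks and of the other data can produce two equilibria. By Remark \ref{nonex}, with unconstrained actions it can also leave the game with none.

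\subsection{Every exponent is needed}
Let $a,d\geq0$ and $\beta=1/q\in[0,1]$. By \eqref{accr2} and Young's inequality, or by diagonal dominance at the endpoints, the matrix $\left(\begin{smallmatrix}a&b\\0&d\end{smallmatrix}\right)$ satisfies \eqref{accr} for $|\cdot|_{q,w}$ if and only if
\begin{equation}\label{tri}
|b|\,\frac{w_1}{w_2}\leq\Big(\frac a{1-\beta}\Big)^{1-\beta}\Big(\frac d\beta\Big)^{\beta}.
\end{equation}
Here a factor with exponent zero equals $1$.

Fix $p\in[1,\infty]$, put $\alpha=1/p$, and let $\calD$ consist of the identity and the matrices
\[
\begin{pmatrix}1-\alpha&-1\\0&\alpha\end{pmatrix},\qquad
\begin{pmatrix}\alpha&0\\-1&1-\alpha\end{pmatrix}.
\]
This game satisfies (H1)--(H3). By \eqref{tri} it is $q$-monotone with weights $w$ if and only if
\[
\max\Big\{\frac{w_1}{w_2},\frac{w_2}{w_1}\Big\}\leq\Big(\frac{1-\alpha}{1-\beta}\Big)^{1-\beta}\Big(\frac\alpha\beta\Big)^\beta .
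\]
By the inequality of arithmetic and geometric means, the right-hand side is at most $1$, with equality exactly when $\beta=\alpha$. So the game is $q$-monotone for $q=p$ and for no other $q$. No exponent can be removed from Theorem \ref{markov}.

\section{Exponential kernels and common information}
The necessity part of Theorem \ref{markov} uses private information. For two players with common information the exact condition is weaker.

\begin{teo}\label{public}
Assume (H1), let $N=2$ and let $\kappa$ be exponential. There is exactly one Nash equilibrium in every environment with common information if and only if
\begin{equation}\label{det}
\det A\geq0\qquad\text{for all }A\in\conv\calD .
\end{equation}
\end{teo}
\begin{proof}
Suppose that $\bar A\in\conv\calD$ has negative determinant. Then $\bar A_{12}\bar A_{21}>\bar A_{11}\bar A_{22}\geq0$. Choose $r>0$ with $\bar A_{11}<r|\bar A_{12}|$ and $r\bar A_{22}<|\bar A_{21}|$. The vector $x=(1,-r\sgn\bar A_{12})$ satisfies $x_i(\bar Ax)_i<0$ for $i=1,2$. Take $m=\delta_T$, a finitely valued random matrix $A(T)\in\calD$ with mean $\bar A$, and the single move $(0,\Omega,x_i/\kappa(T))$ for player $i$. Lemma \ref{realize} gives two equilibria for the trivial filtration.

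Now assume \eqref{det}, and write $\E_s$ for the conditional expectation given the common information at time $s$. Let $\mathcal C$ be the closed convex cone generated by $\calD$ and the non-negative diagonal matrices. Its elements have non-negative diagonal entries and non-negative determinant.

\emph{Step 1: a linear system.} For $\alpha\in[0,1]$ and $f\in L^2(P\otimes m;\R^2)$, consider
\begin{equation}\label{homotopy}
x_i=K_i\Pi_i\big(-K_i^*(\alpha G_i(\theta,\zeta+x)+f_i)\big),\qquad i=1,2 .
\end{equation}
We claim that solutions depend on $f$ in a Lipschitz way in $L^2(P\otimes m)$, uniformly in $\alpha$. Take the difference of two solutions and conjugate to $\kappa\equiv1$, as in Proposition \ref{suff}. Denoting the differences again by $x$ and $f$, we get
\begin{equation}\label{lin}
x(t)=\int_0^tD(s)q(s)\,ds,\qquad q(s)=-\E_s\int_{(s,T]}(Ax+f)\,dm .
\end{equation}
Here $A$ takes values in $\mathcal C$, while $D$ is predictable, diagonal and non-negative. Both have bounds that depend only on the game and the environment.

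\emph{Step 2: a Riccati equation.} We construct a bounded adapted solution of
\begin{equation}\label{ric}
V(s)=\E_s\Big[\int_{(s,T]}A\,dm-\int_s^TVDV\,dt\Big].
\end{equation}
For $2\times2$ matrices, $VDV=\tr(VD)V-\det(V)\adj D$. Let $\chi$ be a compactly supported Lipschitz function with values in $[0,1]$. In \eqref{ric}, replace $VDV$ by
\[
\chi(V)\big(\tr(VD)V-(\det V)^+\adj D\big).
\]
The new driver is bounded and Lipschitz, so Picard iteration gives a bounded solution. By variation of constants,
\[
V(s)=\E_s\int_{(s,T]}e^{-\int_s^t\chi(V)\tr(VD)\,dr}\Big(A\,m(dt)+\chi(V)(\det V)^+\adj D\,dt\Big)\in\mathcal C .
\]
Hence $\det V\geq0$ and $\tr(VD)\geq0$. The same formula now bounds $|V_{12}|$ and $|V_{21}|$ by $C_1:=\|A\|_\infty m([0,T])$.

Since $\det V\geq0$, the modified driver equals $\chi(V)VDV$. Moreover $(VDV)_{ii}\geq-\|D\|_\infty C_1^2$. Therefore
\[
0\leq V_{ii}\leq C_1+T\|D\|_\infty C_1^2 .
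\]
These bounds do not depend on $\chi$. Taking $\chi=1$ on a large enough ball, we obtain a solution of \eqref{ric}.

\emph{Step 3: conclusion.} Since $x$ and $Dq$ are adapted, Fubini's theorem and \eqref{ric} give
\[
\E_s\Big[\int_{(s,T]}Ax\,dm-\int_s^TVDVx\,dt\Big]=V(s)x(s)+\E_s\int_s^TVDq\,dt .
\]
By \eqref{lin}, the process $y:=q+Vx$ therefore satisfies
\[
y(s)=-\E_s\Big[\int_{(s,T]}f\,dm+\int_s^TVDy\,dt\Big],\qquad \dot x=D(y-Vx).
\]
Two applications of Gronwall's lemma yield $\|x\|_2\leq C\|f\|_2$, which proves the claim and uniqueness.

Existence follows by continuation, as in \cite{HP}. Equation \eqref{homotopy} is explicit for $\alpha=0$. Suppose that it is solvable at $\alpha$ for every $f$. Map $x$ to the solution at $\alpha$ with data $f+\alpha'G(\theta,\zeta+x)$. By the claim, this map is a contraction for all $\alpha'$ below a fixed positive bound. Its fixed point solves \eqref{homotopy} at $\alpha+\alpha'$. Finitely many steps lead to $\alpha=1$, and the choice $f=0$ gives \eqref{eq}.
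\end{proof}

\begin{obs}
In \cite{DG} the game is studied both under the players' own information and under its initial enlargement by the whole time change. The two games can have different numbers of equilibria. Let $\kappa\equiv1$, and let $\calD$ consist of
\[
\begin{pmatrix}1&3\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\-3&1\end{pmatrix}.
\]
For $a=d=1$ the right-hand side of \eqref{tri} is at most $2$, so this game is $p$-monotone for no $p$. By Theorem \ref{markov} it has at least two equilibria in some environment with private clocks. After the initial enlargement by $(\Lambda_1,\Lambda_2)$, both players have the same information. Every matrix in $\conv\calD$ has determinant at least $1$, so by Theorem \ref{public} the enlarged game has exactly one equilibrium.
\end{obs}

\end{document}
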